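# Limits of Primal and Dual Matching Heuristics Based on a Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jünger and Pulleyblank construct a perfect matching on $n$ points, and a moat packing which bounds the optimum from below, in time $O(n\log n)$ once a minimum spanning tree is known. Each can miss the optimum by a factor of order $n$. We show that, for general metrics, the best worst-case ratio of a deterministic method with this running time is $\Theta(\sqrt{n/\log n})$, both for the matching and for the bound. More generally, if the tree is given and $q$ further distances may be read, where $4\le q\le n^2$, then the best ratio is $\Theta(n/\sqrt q)$. Randomization gains at most a constant factor for matchings. For packings which must always be feasible, and $q\ge\log n$, it gains at most a factor $O(\sqrt{\log n})$. Estimates which are allowed to fail with probability $1/3$ behave differently: for $q\le n$ their best ratio lies between $\Omega(n/q)$ and $O(n/q^{1-\delta})$, for every fixed $\delta>0$.

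**Key Words.** Matching, Moat packing, Minimum spanning tree, Lower bounds, Distance queries.

**1. Introduction.** Let $V$ be a set of $n$ nodes, $n$ even, and let $d$ be a metric on $V$. For an even set $U\subseteq V$, let $\mu(U)$ denote the minimum length of a perfect matching of $U$, and put $\mu=\mu(V)$. A set *separates* two nodes if it contains exactly one of them. A *moat packing* assigns widths $y_S\ge0$ to the odd sets $S\subset V$ so that
$$\tau_y(u,v):=\sum_{S\text{ separates }u,v}y_S\le d(u,v)\qquad\text{for all }u,v\in V.$$
Its value is $|y|=\sum_S y_S$. An odd set separates some pair of any perfect matching $M$, so
$$|y|\le\sum_{uv\in M}\tau_y(u,v)\le d(M).\tag{1.1}$$

Jünger and Pulleyblank (1995) start from a minimum spanning tree $T$. In $O(n\log n)$ further steps, their heuristic DUST produces a perfect matching, and an extension of Kruskal's algorithm produces a moat packing. Together these give a quality guarantee for the individual instance. We ask how good any method of this kind can be.

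For general metrics, Goemans and Williamson (1995) obtain a matching and a packing within a factor two of each other, and Gabow and Pettie (2002) implement their method in time $O(n^2)$. Grigoriadis and Kalantari (1986, 1988) showed that every finite ratio requires time $\Omega(n^2)$. This does not apply once $T$ is known, for Papadimitriou's tree heuristic then achieves the ratio $n/2$ without reading any other distance (see Supowit *et al.*, 1980). We know of no earlier guarantee $o(n)$ which needs only near-linear time after $T$, and of no lower bound for this situation.

We use the model in which Chen *et al.* (2022) studied estimates for the traveling salesman problem. An algorithm receives $T$, with its edge lengths, and may make at most $q$ adaptive *queries*, each of which returns one distance. A matching has *ratio* $\rho$ if its length is at most $\rho\mu$. A number, or the value of a packing, has ratio $\rho$ if it lies in $[\mu/\rho,\mu]$. A randomized algorithm must attain its ratio with probability at least $2/3$ on every instance. Logarithms are to the base two.

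For $4\le q\le n^2$ we prove the following bounds on the best possible ratio.

| Output | Algorithm | Lower bound | Upper bound |
|---|---|---|---|
| Matching | deterministic or randomized | $\Omega(n/\sqrt q)$ | $O(n/\sqrt q)$ |
| Packing or number | deterministic | $\Omega(n/\sqrt q)$ | $O(n/\sqrt q)$ |
| Packing, $q\ge\log n$ | randomized, always feasible | $\Omega(n/\sqrt{q\log n})$ | $O(n/\sqrt q)$ |
| Number, $q\ge\sqrt n$ | randomized, never above $\mu$ | $\Omega((n^2/q)^{1/3})$ | $O(n/\sqrt q)$ |
| Number, $q\le n$ | randomized | $\Omega(n/q)$ | $O(n/q^{1-\delta})$, fixed $\delta>0$ |

The lower bounds allow unlimited computation. The first four upper bounds are attained deterministically in time $O(n\log n+q)$. Thus, within the running time of Jünger and Pulleyblank, the ratios of both heuristics can be reduced to $O(\sqrt{n/\log n})$, and no deterministic method does better. Our query lower bounds do not apply to points given by coordinates in the plane, where better ratios are known (see, e.g., Hougardy and Tammemaa, 2024).

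In Section 2 we treat matchings and introduce the examples on which all the query lower bounds rest. In Section 3 we treat quality guarantees. In Section 4 we show that estimating $\mu$ takes roughly the square root of the number of queries needed to construct a matching of the same ratio. Czumaj and Sohler (2009) found a gap of this kind for the spanning tree problem itself.

**2. Primal Heuristics.** Our method uses $T$ to produce a preliminary matching in which all pairs but a few have small total length. The ends of those few pairs are then matched again, using their true distances. After analyzing this method, we show that it is optimal up to a constant factor.

Run Kruskal's algorithm on $T$, with ties broken in a fixed way. The node sets which occur as components are called *clusters*. Let $o(s)$ be the number of odd components of the forest formed by the edges of length at most $s$. Jünger and Pulleyblank give an odd cluster which appears at length $s$ and disappears at length $s'$ the width $(s'-s)/2$, and prove that this is a moat packing. We denote its value by $\Lambda$.

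Call an edge of $T$ a *pairing edge* if it merges two odd clusters. Such an edge lowers the number of odd components by two, and no other edge changes this number. Hence there are $n/2$ pairing edges. Number them from last to first, and let their lengths be $\lambda_1\ge\dots\ge\lambda_{n/2}$. Then
$$\Lambda=\tfrac12\int_0^\infty o(s)\,ds=\sum_j\lambda_j\le\mu.\tag{2.1}$$

Both of the original heuristics can be off by a linear factor. Consider the $2L$ points $0,1,1+\varepsilon,\dots,L-1,L-1+\varepsilon,L$ on a line. As $\varepsilon\to0$ we have $\Lambda\to1$ and $\mu\to L$. Now place two such rows in the plane, one at distance two directly above the other, with $L\ge3$. DUST deletes the longest nonpendent edge of $T$, which joins the rows, and matches each row separately. In the limit it pays at least $2L$, whereas $\mu\le4$.

LEMMA 2.1. *From $T$ alone we can compute, in time $O(n\log n)$, a perfect matching $e_1,\dots,e_{n/2}$ and numbers $\ell_j\ge d(e_j)$ such that*
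$$\sum_{2^i\le j<2^{i+1}}\ell_j\le n\Lambda/2^i\qquad\text{for all }i\ge0.$$

PROOF. Any even set of nodes of a tree can be paired along edge-disjoint paths in linear time: work upward from the leaves, letting each subtree pass at most one unpaired node to its parent.

Let $I$ be least with $2^I>n/2$. For $i<I$, let $F_i$ be Kruskal's forest just after pairing edge number $2^i$ has been added. It has $2(2^i-1)$ odd components. By (2.1), each of its edges has length at most $\lambda_{2^i}\le\Lambda/2^i$. Let $F_I$ have no edges.

We construct sets $X_i$, consisting of one node from each odd component of $F_i$, beginning with $X_I=V$. Suppose that $X_{i+1}$ is known. A component of $F_i$ is odd exactly when it contains an odd number of nodes of $X_{i+1}$. From each odd component put one such node into $X_i$. Pair the remaining nodes of $X_{i+1}$ along edge-disjoint paths of $F_i$.

These pairs receive the numbers $j$ with $2^i\le j\le\min\{2^{i+1}-1,n/2\}$, and $\ell_j$ is the length of the corresponding path. Their total is at most $d(F_i)\le n\Lambda/2^i$. There are $O(\log n)$ rounds, each taking linear time, and $X_0$ is empty. □

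Summing over $i$, we obtain, for $1\le k\le n/2$,
$$\sum_j\ell_j\le2n\Lambda,\qquad \sum_{j>k}\ell_j\le\frac{4n\Lambda}{k},\qquad\sum_{j\le k}j\ell_j\le2n\Lambda(1+\log k).\tag{2.2}$$
Let $V_k$ be the set of ends of $e_1,\dots,e_k$. The pairs $e_j$ with $j>k$ extend any perfect matching of $V_k$ to one of $V$. Conversely, their union with a perfect matching of $V$ contains disjoint paths which pair the nodes of $V_k$. By the triangle inequality,
$$|\mu-\mu(V_k)|\le4n\Lambda/k.\tag{2.3}$$

We use the $T$-join algorithm of Goemans and Williamson (1995), as implemented by Gabow and Pettie (2002) and followed by shortcutting. It gives the following.

(2.4) *Given a finite metric space $N$ and an even set $X\subseteq N$, we can find in time $O(|N|^2)$ a perfect matching $M$ of $X$, and widths $z_S\ge0$ on a nested family of sets $S\subseteq N$ with $|S\cap X|$ odd, such that $\tau_z\le d$ on $N$ and $d(M)\le2|z|$.*

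THEOREM 2.2. *Given $T$ and $1\le k\le n/2$, we can find a perfect matching of length at most $2\mu+12(n/k)\Lambda$ with at most $2k^2$ queries, in time $O(n\log n+k^2)$.*

PROOF. Read all distances in $V_k$, apply (2.4) with $N=X=V_k$, and add the pairs $e_j$ with $j>k$. The bound follows from (2.2) and (2.3). □

Now we describe the examples. A *spider* is a weighted graph consisting of paths of length $L$, called *legs*, which start at a common center. We call its vertices *stations*. The edges of any one leg have equal length, the *spacing* of that leg, and its last station is its *tip*. Some disjoint pairs of legs may be *linked*. A link joins the two tips, and its length is twice the larger of the two spacings.

We place the nodes of $V$ at the stations. The center receives a positive even number of nodes. An *idle* leg has two nodes at each of its other stations. A *live* leg is the same, except that it has just one node at its tip. Distinct nodes at one station are at distance $1/n$. All other distances are shortest-path distances between the stations. This is a metric with the following properties.

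(2.5) *A link affects only distances between its own two legs. The minimum spanning trees do not depend on the links.*

Indeed, a link never shortens a path to the center or within a leg. Any distance which it does shorten still exceeds the spacings of both legs, and so occurs in no minimum spanning tree. We always supply the same tree $T$, whatever the links.

(2.6) *The nodes other than live tips have a perfect matching $P$ of length at most $1/2$.*

For this we pair nodes within stations.

(2.7) *If $u$ live legs are unlinked, then $\mu\ge uL$.*

Each edge of such a leg is a bridge with an odd number of nodes on either side, so the path of some matched pair traverses it.

Given $q\ge1$, let $m$ be the least positive multiple of four with $m^2\ge64(q+m)$. Then $64\le m\le8\sqrt q+68$. The *standard spider* has $K=2m$ legs, all live, of spacing one and length $L=\lfloor n/(2K)\rfloor$. The remaining nodes are at the center. If $L=0$, the lower bounds below hold trivially, since every ratio is at least one. So we assume $L\ge1$, which gives $L\ge n/(4K)$.

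A *random linking* is a uniformly random perfect matching between the first $m$ legs and the last $m$ legs. Whenever all legs are linked, (2.6) gives $\mu\le K+1/2$. An algorithm *finds* a link when it first queries a distance between the two legs of that link.

LEMMA 2.3. *Under a random linking, an algorithm making at most $m^2/64$ queries finds $m/4$ or more links with probability at most $2^{-m/4}$.*

PROOF. Fix the random choices of the algorithm, and put $r=m/4$ and $Q=\lfloor m^2/64\rfloor$. Specify the positions, in the sequence of queries, at which the first $r$ links are found. By (2.5), this determines all answers up to the last of these positions, and hence determines the $r$ links. Any $r$ given links are present with probability at most $(m-r)!/m!\le(m!)^{-r/m}\le(e/m)^r$. The required probability is therefore at most
$$\binom Qr\Big(\frac em\Big)^r\le\Big(\frac{e^2Q}{rm}\Big)^r\le\Big(\frac{e^2}{16}\Big)^r\le2^{-r}.\qquad\square$$

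THEOREM 2.4. *Every deterministic or randomized algorithm which is given $T$, makes at most $q\ge1$ queries, and returns a perfect matching has ratio $\Omega(n/\sqrt q)$ on general metrics.*

PROOF. Use the standard spider with a random linking, and let $M$ be the output. The paths of $M\cup P$ define a perfect matching $M'$ of the tips with $d(M')\le d(M)+1/2$. Let the algorithm also query the $m$ pairs of $M'$. By Lemma 2.3, with probability at least $1-2^{-16}$, fewer than $m/4$ of these pairs are linked. Every other pair has distance $2L$. In this event
$$d(M)\ge\tfrac32mL-\tfrac12\ge\tfrac L2\big(2m+\tfrac12\big)\ge\tfrac L2\,\mu.$$
By averaging, this holds with at least the same probability for some fixed linking. Finally, $L=\Omega(n/\sqrt q)$. □

**3. Quality Guarantees.** A packing computed on $V_k$ takes no account of the other nodes, and we cannot afford to read their distances. We therefore use $T$ to map all of $V$ to a small set, in such a way that no distance, read or unread, is stretched by much. A packing on the small set can then be pulled back to $V$. The forest in the next proof is similar to the one used by Imielińska *et al.* (1993) to form components of a prescribed minimum size.

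LEMMA 3.1. *Let $2\le b\le n$ be an integer. From $T$ alone we can compute, in time $O(n\log n)$, a set $N\subseteq V$ with $|N|\le2n/b$ and a map $\pi:V\to N$ such that*

(i) *$d(\pi(u),\pi(v))\le(4b+1)\,d(u,v)$ for all $u,v\in V$;*

(ii) *$\mu\le\mu(X)+5b\Lambda$, where $X=\{x\in N:|\pi^{-1}(x)|\text{ is odd}\}$.*

PROOF. The maximal clusters with fewer than $b$ nodes partition $V$. Call them *blocks*. The *exit* of a block $C$ is the first edge of $T$, in Kruskal's order, which leaves $C$. Let $g(C)$ be its length. The edges of $T$ inside $C$ have length at most $g(C)$. Since $T$ is minimum,
$$d(u,v)\ge g(C)\qquad\text{for }u\in C,\ v\notin C.\tag{3.1}$$

Let $F$ consist of the exits and the edges of $T$ inside blocks. If the exit of $C$ leads to $C'$, then the exit of $C'$ is the same edge or an earlier one. Following exits, we therefore reach two blocks with a common exit, and each component of $F$ contains just one such pair. The union of these two blocks is a cluster, so it has at least $b$ nodes. Root the component at an end of the common exit. There are at most $n/b$ roots, and the path from a node of $C$ to its root uses only edges of length at most $g(C)$.

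Let $N$ consist of the roots and of all nodes whose depth, counted in edges, lies in the least frequent residue class modulo $b$. Then $|N|\le2n/b$. For each block $C$, start at its node of least depth and walk toward the root until $N$ is met. Map all of $C$ to the node reached. Each $v\in C$ is fewer than $2b$ edges from its image, so
$$d(v,\pi(v))\le2b\,g(C).\tag{3.2}$$
Nodes of one block have the same image. For nodes of different blocks, (i) follows from (3.1) and (3.2).

For (ii), follow Kruskal's algorithm inside each block, keeping one unmatched node in each odd cluster. When a pairing edge of length $\lambda$ is added, match the two unmatched nodes, at a cost of at most $b\lambda$. This costs at most $b\Lambda$ in all, and leaves one node in each odd block.

For every $s<g(C)$, an odd block $C$ contains one of the components counted by $o(s)$. Hence $\sum_{C\text{ odd}}g(C)\le2\Lambda$ by (2.1). By (3.2), moving the remaining nodes to their images costs at most $4b\Lambda$. Match nodes with a common image to each other as far as possible. One node is left at each point of $X$, and these can be matched at a further cost of $\mu(X)$. □

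THEOREM 3.2. *Given $T$ and $1\le k\le n/2$, we can find a perfect matching $M$ and a nested moat packing $y$ with*
$$d(M)\le54\,(n/k)\,|y|,$$
*deterministically, with at most $4k^2$ queries and in time $O(n\log n+k^2)$.*

PROOF. Apply Lemma 3.1 with $b=\lceil n/k\rceil\le3n/(2k)$. Read all distances in $N$, which has at most $2k$ nodes, and apply (2.4) to $N$ and $X$. For every set $S$ of the resulting family, add $z_S/(4b+1)$ to the width of $\pi^{-1}(S)$. These preimages are odd and nested. By (i), we obtain a moat packing $y'$. By (ii),
$$\mu\le5b\Lambda+2(4b+1)|y'|.$$
Let $y$ be the better of $y'$ and the packing of value $\Lambda$. Then $\mu\le14b|y|\le21(n/k)|y|$. Take $M$ from Theorem 2.2. □

The choice $k=\lfloor\sqrt q/2\rfloor$ gives the first four upper bounds of the table.

For the lower bounds, consider a spider with $K$ legs, where $K$ is a multiple of eight. We count only queries between different legs, and call a leg *heavy* once it has occurred in $K/8$ of them.

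(3.3) *Any even set of at least $K/2$ legs, none of them heavy, can be split into pairs which have not shared a query.*

Indeed, if there are $u$ such legs, the graph of unqueried pairs has minimum degree at least $u-K/8\ge u/2$. It has a Hamiltonian cycle by the theorem of Dirac (1952).

THEOREM 3.3. *Every deterministic algorithm which is given $T$, makes at most $q\ge1$ queries, and returns a number has ratio $\Omega(n/\sqrt q)$ on general metrics.*

PROOF. Use the standard spider, so that $q\le K^2/256$. Begin with no links, and answer each query according to the current links. Whenever an answered query makes an unlinked leg heavy, link it to an unlinked leg with which it has not shared a query. By (2.5), all earlier answers remain correct. At most $16q/K\le K/16$ legs become heavy. Hence at least $7K/8$ legs remain unlinked, and a partner is always available.

At the end, the current instance has $\mu\ge7KL/8$, by (2.7). By (3.3), we can link all remaining legs without changing any answer, and then $\mu\le K+1/2$. The algorithm returns the same number on both instances, so its ratio is at least $L/2$. □

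This adversary does not work against a randomized algorithm. For packings, however, there is a single instance on which no choice of $q$ queries is of much use. It has idle legs of many different spacings.

THEOREM 3.4. *Let $q\ge\log n$. Every randomized algorithm which is given $T$, makes at most $q$ queries, and always returns a feasible moat packing has ratio $\Omega(n/\sqrt{q\log n})$ on general metrics.*

PROOF. Put $h=\lceil\log n\rceil$, $m=\lceil\sqrt{q/h}\rceil$, and $K=2hm\le4\sqrt{qh}$. We may assume $n\ge3K$, since otherwise the assertion is trivial. Let $L$ be the largest power of two with $3KL\le n$.

Take $K$ live legs of spacing one. For each $i\ge0$ with $2^i<L$, take $2^im$ idle legs of spacing $2^i$. The live legs contain fewer than $2KL$ nodes, and the idle legs at most $2hmL=KL$. Put the other nodes at the center, and use no links. By (2.7), $\mu\ge KL>n/6$.

Consider any run on this instance, with output $y$. Pair the live tips arbitrarily. For a pair $a,a'$, let $r$ be the number of queries between one of their two legs and an idle leg. Let $i\ge0$ be least with $2^im>r$, so that $2^i\le1+2r/m$. We claim that
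$$\tau_y(a,a')\le2^{i+2}.$$

If $2^i\ge L$, this follows from $d(a,a')=2L$. Otherwise some idle leg of spacing $2^i$ has shared no query with either leg. Let $z$ be a node at its tip. Linking this leg to the leg of $a$ does not change the run, so $y$ must be feasible for that instance too. Thus $\tau_y(a,z)\le2^{i+1}$. In the same way $\tau_y(a',z)\le2^{i+1}$. The claim follows because $\tau_y$ satisfies the triangle inequality.

The numbers $r$ of the $K/2$ pairs sum to at most $q$. Applying (1.1) to these pairs together with $P$, we get
$$|y|\le2K+8q/m+\tfrac12\le17\sqrt{qh}.\qquad\square$$

The theorem covers every procedure which widens the moats obtained from Kruskal's algorithm, adds new moats, or discards the old ones. Nesting is not assumed. If only a valid number is wanted, without a packing, we can prove a weaker bound.

THEOREM 3.5. *Let $\sqrt n\le q\le n^2$. Every randomized algorithm which is given $T$, makes at most $q$ queries, and returns a number never exceeding $\mu$ has ratio $\Omega((n^2/q)^{1/3})$ on general metrics.*

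PROOF. Let $K$ be the least multiple of eight with $K\ge16(nq)^{1/3}$, so that $q\le K^2/256$. Take $K$ live legs of spacing one and length $L=\lfloor n/(2K)\rfloor$, without links. Again we may assume $L\ge1$. We have $\mu\ge KL$.

After any run, at most $16q/K\le K/16$ legs are heavy. By (3.3), all the others but at most one can be linked without changing the run. Hence the output is at most $K+\frac12+(16q/K+1)L$. Divided by $KL$, this is
$$O(1/L+q/K^2+1/K)=O((q/n^2)^{1/3}).\qquad\square$$

We do not know whether Theorem 3.5 is tight. For $q=n$, the best ratio of such a bound lies between the orders $n^{1/3}$ and $n^{1/2}$.

**4. Estimates Without Guarantees.** Finally, we allow the output to exceed $\mu$ in the runs which fail. The standard spider gives the following limit.

THEOREM 4.1. *Every randomized algorithm which is given $T$, makes at most $q\ge1$ queries, and returns a number has ratio $\Omega(n/q)$ on general metrics.*

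PROOF. Compare a random linking with the instance obtained from it by deleting a uniformly chosen link. The first has $\mu\le K+1/2$, and the second has $\mu\ge2L$. Run the algorithm on both with the same random choices. If its ratio were less than $2L/(K+1/2)$, the outputs would differ with probability at least $1/3$.

However, they can differ only if the first run finds the deleted link. By Lemma 2.3, this has probability at most $1/4+2^{-16}<1/3$. Hence the ratio is at least $2L/(K+1/2)=\Omega(n/q)$. □

We show that the exponent of $q$ in this bound is correct. The plan is to approximate $\mu(V_k)$ by the measure of a family of odd sets, and to estimate that measure by sampling. The pair $e_j$ is sampled with probability proportional to $\ell_j$, and costs roughly $j$ queries. The last inequality of (2.2) makes this affordable.

The sets come from ball partitions in the manner of Calinescu *et al.* (2004) and Fakcharoenphol *et al.* (2004). Their centers are grouped into levels of increasing density, as in Thorup and Zwick (2005). The sampling adapts the method of Karp and Luby (1983) for estimating the size of a union.

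Fix an integer $h\ge1$. From now on, constants may depend on $h$. Let $2\le k\le n/2$, and put
$$B=n\Lambda/k,\qquad \eta=\sum_{j\le k}1/j,\qquad\gamma=\lceil c\log k\rceil,\qquad R=\lceil(2\gamma k\eta)^{1/h}\rceil,$$
where $c$ is a sufficiently large constant. Give each end $x$ of $e_j$, for $j\le k$, the probability $p(x)=1/(2j\eta)$. Draw $R^h$ *centers* $c_1,c_2,\dots$ independently from $p$. With probability at least $19/20$ they have the following two properties.

(4.1) *If a closed ball $Q$ of $V_k$ contains none of $c_1,\dots,c_i$, then $i\,p(Q)<\gamma$.*

(4.2) *For every $x\in V_k$, the sequence $d(x,c_1),d(x,c_2),\dots$ has at most $\gamma$ strict running minima.*

To see this, note that there are at most $4k^2$ balls, and each violates (4.1) with probability at most $e^{-\gamma}$. For (4.2), break ties at random, which can only increase the number $Y$ of running minima. Position $i$ is then a running minimum with probability $1/i$, independently of the other positions. Thus $\mathrm E\,2^Y=R^h+1$, and (4.2) fails with probability at most $2k(R^h+1)2^{-\gamma}$.

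We assume both properties in the next two lemmas. By (4.1), applied to balls of radius zero, every node of $V_k$ is a center.

Let $a(i)$ be the least $a\ge1$ with $i\le R^a$. Define scales $t_s=2^sB/k$ for $0\le s\le\sigma=\lceil2\log k\rceil$. For $\theta\in[1,2]$, the *owner* of $x$ at scale $t$ is the least $i$ with
$$d(x,c_i)\le\theta\,t\,2^{-a(i)}.$$
A *cell* of level $s$ is a class of nodes of $V_k$ whose owners agree at each of the scales $t_s,\dots,t_\sigma$. For fixed $\theta$, the cells form nested partitions, and those of level $s$ have diameter at most $2t_s$.

We regard a cell as labeled by $s$ and $\theta$, and define a measure $\nu$ by giving each cell of level $s$ the weight $t_s\,d\theta$. Let $\Phi$ be the measure of the odd cells, and put $D=2^{h+3}\gamma(\sigma+1)=O(\log^2k)$.

LEMMA 4.2. *The cells separating $x$ and $y$ have measure at most $D\,d(x,y)$. Moreover,*
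$$\mu/6\le\Phi+B\le6D(n/k)\mu.$$

PROOF. Suppose that $x$ and $y$ have different owners at scale $t$, and that the smaller owner $i$ is that of $x$. Since the radii do not increase with the index, $i$ is a strict running minimum for $x$. Also
$$d(x,c_i)\le\theta t2^{-a(i)}<d(y,c_i),$$
which confines $\theta$ to an interval of length at most $2^hd(x,y)/t$. By (4.2) and symmetry, there are at most $2\gamma$ such intervals at each scale.

Summing over the scales from $t_s$ upward, we see that $x$ and $y$ lie in different cells of level $s$ for a set of $\theta$ of length at most $2^{h+2}\gamma\,d(x,y)/t_s$. For each such $\theta$, two cells of that level separate them. Summing over $s$ proves the first assertion.

Every odd cell separates a pair of an optimal matching of $V_k$, so $\Phi\le D\mu(V_k)$.

For the other direction, fix $\theta$. Let $o_s$ be the number of odd cells of level $s$, and put $\Phi_\theta=\sum_st_so_s$. If $o_\sigma>0$, then $\mu(V_k)\le2n\Lambda\le2t_\sigma\le2\Phi_\theta$ by (2.2). Otherwise match within cells, level by level, leaving at most one node unmatched in each cell. Level zero costs at most $2kt_0=2B$. Level $s+1$ adds at most $o_s/2$ pairs, each of length at most $4t_s$. In both cases $\mu(V_k)\le2\Phi_\theta+2B$.

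Integration gives $\mu(V_k)\le2\Phi+2B$. The displayed inequalities now follow from (2.3) and $B\le(n/k)\mu$. □

LEMMA 4.3. *There is a number $\kappa=O(R\log^2k)$ with the following properties.*

(i) *At most $\kappa j$ queries determine the owners of both ends of $e_j$, for all scales and all $\theta$.*

(ii) *Given the label of a cell and the owners of one of its nodes, we can test the ends of $e_1,e_2,\dots$ for membership, in this order, so that the first $i$ pairs take at most $\kappa i$ queries, for every $i$.*

PROOF. For (i), read the distances from an end $x$ to the centers, up to the first occurrence of $x$ itself. By (4.1), fewer than $\gamma/p(x)=2\gamma\eta j$ centers precede it.

For (ii), let the cell have level $s$, let $x$ be the given node, and let $u$ be its owner at scale $t_s$. Put $a=a(u)$, and let $Q$ be the ball of radius $\theta t_s2^{-a}$ about $c_u$. One query decides whether a node lies in $Q$. If it does not, it is outside the cell. If it does, its owners at scales $t_s,\dots,t_\sigma$ are at most $u\le R^a$, so $R^a$ more queries decide membership.

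When $a\ge2$, the ball $Q$ contains none of the first $R^{a-1}$ centers. Such a center would be within $\theta t_s2^{-(a-1)}$ of $x$, and would give $x$ a smaller owner. Thus $p(Q)\le\gamma/R^{a-1}$ by (4.1). This also holds trivially for $a=1$.

Each node of $V_i$ has probability at least $1/(2i\eta)$. Hence $|Q\cap V_i|\le2i\eta\gamma/R^{a-1}$, and the first $i$ pairs take at most $2i+2i\eta\gamma R$ queries. □

Put $A=\sum_{j\le k}\ell_j$. The estimate is obtained by repeating the following experiment.

**Procedure TRIAL**

1. Choose $j\le k$ with probability $\ell_j/A$, and determine the owners of both ends of $e_j$.
2. Draw a cell $C$ from among those separating $e_j$, according to the measure $\nu/(D\ell_j)$. The cell is specified by its label and by the end of $e_j$ which it contains, so no query is needed. By Lemma 4.2, this measure has total mass at most one. With the remaining probability, fail.
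3. Test the nodes of $V_j$. If $|C\cap V_j|$ is even, fail.
4. Test $e_{j+1},\dots,e_k$ in turn, and fail as soon as $C$ separates one of them. If it separates none, succeed.

THEOREM 4.4. *Fix $\delta>0$. Given $T$ and $2\le k\le n/2$, a randomized algorithm making $O(k^{1+\delta})$ queries returns a number of ratio $O((n/k)\log^2k)$ with probability at least $2/3$.*

PROOF. Take $h>1/\delta$. If $A\le B$, then $\mu\le5B$ by (2.2), and we return $\Lambda$. So assume $A>B$, and suppose that the centers satisfy (4.1) and (4.2).

A trial succeeds exactly when $C$ is odd and $e_j$ is the last pair which $C$ separates. Every odd cell has just one such pair. The probability of success is therefore $\Phi/(AD)$.

Let $W$ be the number of pairs tested in Step 4. By Lemma 4.3, a trial makes at most $\kappa(2j+W)$ queries. Put $J=\sum_{j\le k}j\ell_j$, so that $\mathrm E\,j=J/A$.

Step 4 tests $e_{i+1}$ only if $|C\cap V_i|$ is odd and $e_j$ is the last of $e_1,\dots,e_i$ separated by $C$. In particular, $C$ and $i$ then determine $j$. A cell with $|C\cap V_i|$ odd is either odd or separates a later pair. By Lemma 4.2, the probability that Step 4 tests $e_{i+1}$ is therefore at most
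$$\frac{\Phi+D\sum_{i<l\le k}\ell_l}{AD}.$$
Summing over $i$ gives $\mathrm E\,W\le(k\Phi+DJ)/(AD)$. Hence the expected number of queries in one trial is at most
$$\kappa\,\frac{k\Phi+3DJ}{AD}.\tag{4.3}$$

Perform independent trials, and after each one toss a coin which shows heads with probability $B/(AD)$. Stop at the first success or the first head. The stopping probability $\omega$ satisfies
$$\frac{\Phi+B}{2AD}\le\omega\le\frac{\Phi+B}{AD}.$$
The number $G$ of trials is geometric, so $1/(10\omega)\le G\le10/\omega$ with probability at least $4/5$. In that event $AD/G$ lies between $(\Phi+B)/20$ and $10(\Phi+B)$. We return $Ak/(60nG)$. By Lemma 4.2, this number has ratio $7200\,Dn/k$.

By Wald's identity, the expected total number of queries is at most (4.3) divided by $\omega$. Since $J\le2kB(1+\log k)$ by (2.2), this is
$$O(\kappa kD\log k)=O(k^{1+\delta}).$$
We abort if the number of queries would exceed twenty times this explicit bound, or if Step 2 meets a mass greater than one. The latter cannot happen under (4.1) and (4.2). The total probability of failure is at most $1/20+1/5+1/20<1/3$. □

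Taking $k$ as large as $q$ queries permit, with $\delta$ suitably reduced, gives the last upper bound of the table. For bounded $q$ we simply return $\Lambda$, which has ratio $2n$ by (2.2).

In particular, let $T$ be given and fix $0<\delta<1$. Then $O(n^{1+\delta})$ queries determine $\mu$ within a factor $O(\log^2n)$, with probability at least $2/3$. By Theorem 2.4, every algorithm which constructs a matching with that many queries has ratio $\Omega(n^{(1-\delta)/2})$.
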